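\documentclass[a4paper, 11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\SC}{SC}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\score}{score}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bfs}{\mathbf{s}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RS}{\textsc{Random-Sweep}}

\begin{document}

\title{\bf A $4/3$-Approximation for Unit-Interval Covering\\ That Is Truthful in Expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In truthful interval covering, $n$ agents report private unit intervals, and a mechanism places one public unit interval, aiming to leave as little of the agents' intervals uncovered as possible. Recent work showed that the best report-independent lottery over order statistics has approximation ratio $\frac32-\frac{1}{2\lfloor n/2\rfloor}$ for the social cost, and asked whether truthfulness in expectation allows a better guarantee. We give a mechanism that is truthful in expectation and has approximation ratio at most $4/3$ for every $n$, which improves on that bound for all $n\ge8$. We also show that every mechanism that is truthful in expectation has ratio at least $10/9$ when $n$ is a multiple of four, and at least $10/9-O(1/n)$ in general.
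\end{abstract}

\medskip
\noindent\textbf{Keywords:} mechanism design without money; truthfulness in expectation; approximation ratio; interval covering

\section{Introduction}\label{sec:intro}
In the truthful interval covering problem of Deligkas et al.~\cite{deligkas2024}, each of $n$ agents privately holds an interval of length one. A mechanism places a public interval of the same length, and each agent pays the length of the part of her interval that remains uncovered. For instance, the public interval may be the period in which a shared generator runs, and the private intervals the periods in which households need power. The goal is to approximately minimize the sum of the costs while giving no agent a reason to lie. The problem belongs to the area of approximate mechanism design without money, initiated by Procaccia and Tennenholtz~\cite{procaccia2013}; Chan et al.~\cite{chan2021} survey the related literature on facility location.

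Deligkas et al.~\cite{deligkas2024} proved that the best deterministic approximation ratio is $2-2/n$. They obtained $5/3$ with a \emph{rank lottery}, that is, a report-independent lottery over the classical order-statistic rules~\cite{moulin1980}. Voudouris~\cite{voudouris2026} then showed that the best rank lottery has ratio exactly
\begin{equation}\label{eq:rank}
\frac32-\frac{1}{2\lfloor n/2\rfloor},
\end{equation}
which is the best published guarantee that we know of. He also proved a lower bound of $9/8$ for universally strategyproof mechanisms with four agents, and asked whether better guarantees are possible under the weaker requirement of truthfulness in expectation.

Our main result is a mechanism, called \RS, that is truthful in expectation and has approximation ratio at most $4/3$ for every $n$. This is strictly smaller than~\eqref{eq:rank} for all $n\ge8$. A rank lottery cannot react to where the agents are concentrated, and so it does badly when half of them coincide and the others are scattered on one side. Our mechanism mixes a rank lottery with two \emph{sweeps}, which scan the reports from one end and stop once they have seen a sufficiently large cluster.

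A sweep on its own is manipulable, but whatever an agent gains from it by lying, she loses in the rank lottery. Offsetting a manipulable rule by a truthful one is a known idea. Nissim et al.~\cite{nissim2012} combine a differentially private mechanism with a commitment mechanism, and Feldman and Wilf~\cite{feldman2013} combine the mean with a random dictator. The new ingredient here is the way clusters are measured. It ensures that an agent can gain from only one sweep at a time, and that the outermost agents, whom the lottery never selects, cannot gain at all. The approximation analysis uses the random shifted grid that was applied to this problem in~\cite{voudouris2026}. The extremal reduction of that paper needs rank probabilities that do not depend on the reports, so we replace it by a charging argument: if a sweep is likely to stop too early, then the agents that it has scanned are well covered.

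Finally, we show that no mechanism that is truthful in expectation has ratio below $10/9$ when $n$ is a multiple of four. For such $n$, the bound rises to $9/8$ if the mechanism always outputs a reported location, as rank lotteries and \RS{} do.

\section{Model and the sweep mechanism}\label{sec:model}
We follow the notation of~\cite{voudouris2026}. Each of $n\ge2$ agents has a private interval $[s_i,s_i+1]$, which we identify with its \emph{location} $s_i\in\R$; the vector $\bfs=(s_i)_i$ is the \emph{profile}. If the covering interval is $[y,y+1]$, an agent at $x$ has \emph{cost} and \emph{utility}
\[
d(x,y)=\min\{1,|x-y|\}
\qquad\text{and}\qquad
u(x,y)=1-d(x,y)=(1-|x-y|)^+,
\]
where $a^+=\max\{a,0\}$. The function $d$ is a metric. The social cost of $y$ is $\SC(y;\bfs)=\sum_i d(s_i,y)$, and $\OPT(\bfs)=\min_{y\in\R}\SC(y;\bfs)$.

A randomized mechanism $M$ maps each profile to a random location. It is \emph{truthful in expectation} if
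\[
\E\bigl[d(s_i,M(\bfs))\bigr]\le \E\bigl[d(s_i,M(z,\bfs_{-i}))\bigr]
\]
for every profile $\bfs$, agent $i$, and report $z$. Every \emph{universally strategyproof} mechanism, that is, every report-independent lottery over deterministic strategyproof mechanisms, has this property. The approximation ratio $\rho(M)$ is the supremum of $\E[\SC(M(\bfs);\bfs)]/\OPT(\bfs)$ over all profiles with $\OPT(\bfs)>0$.

\paragraph{Scores}
For $c\in\R$, let
\[
k_c(x)=u(x,c)+u(x,c+1).
\]
This function is a trapezoid. It rises with slope $1$ on $[c-1,c]$, equals $1$ on $[c,c+1]$, falls with slope $-1$ on $[c+1,c+2]$, and is zero elsewhere. The \emph{score} of a set $S$ of agents is
\[
\score(S)=\max_{c\in\R}\ \frac1n\sum_{i\in S}k_c(s_i).
\]
The following properties are immediate from the shape of $k_c$.
\begin{itemize}
\item[(P1)] If $S\subseteq T$, then $\score(S)\le\score(T)\le\score(S)+|T\setminus S|/n$. In particular, $\score(T)\le|T|/n$.
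\item[(P2)] If the reports of $S$ lie in an interval of length one, then $\score(S)=|S|/n$.
\item[(P3)] Changing one report from $x$ to $z$ changes the score of a fixed set by at most $d(x,z)/n$.
\end{itemize}
For $t\in\R$, we write
\[
F(t)=\frac{|\{i:s_i\le t\}|}{n}
\qquad\text{and}\qquad
A(t)=\score(\{i:s_i\le t\}).
\]
Both are non-decreasing step functions that jump only at reported locations.

\paragraph{The mechanism}
\RS{} runs one of the following three rules, chosen independently of the reports.
\begin{itemize}
\item \emph{Rank lottery}, with probability $25/43$. Draw $\zeta$ uniformly from $[\frac17,\frac67]$ and output the smallest $t$ such that $F(t)\ge\zeta$.
\item \emph{Forward sweep}, with probability $9/43$. Draw $\xi$ uniformly from $[\frac27,\frac{19}{35}]$ and output the smallest $t$ such that $A(t)\ge\xi$ or $F(t)\ge\frac34$.
\item \emph{Backward sweep}, with probability $9/43$. Draw $\xi$ in the same way and output the largest $t$ such that the set $\{i:s_i\ge t\}$ has score at least $\xi$ or size at least $\frac34n$.
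\end{itemize}
The output, which we denote by $Y$, is always a reported location, and the mechanism is symmetric under reflection of the line. It runs in polynomial time, since the maximum defining the score of a non-empty set is attained at some $c\in\{s_i-1,s_i\}$.

The three probabilities are proportional to the lengths of the three sampling intervals, with factor $\sigma=35/43$. Therefore, if we set
\[
G(a)=\min\left\{\left(a-\tfrac17\right)^+,\tfrac57\right\}
\qquad\text{and}\qquad
H(a)=\min\left\{\left(a-\tfrac27\right)^+,\tfrac9{35}\right\},
\]
then
\begin{align}
\Pr[\text{the rank lottery is run and }Y\le t]&=\sigma\, G(F(t)),\label{eq:cdf-lottery}\\
\Pr[\text{the forward sweep is run and }Y\le t]&=
\begin{cases}
\sigma\, H(A(t)), & F(t)<3/4,\\
9/43, & F(t)\ge3/4.
\end{cases}\label{eq:cdf-sweep}
\end{align}
The right-hand side of~\eqref{eq:cdf-sweep} is non-decreasing in both $F(t)$ and $A(t)$.

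\begin{example}[A sweep is manipulable]
Let $\bfs=(0,\frac32,10,10)$. The first two agents have score $3/8$, so the forward sweep stops at $3/2$ with probability $25/72$. If the second agent reports $1$, the score becomes $1/2$ and the sweep stops at $1$ with probability $5/6$. Her expected utility from this sweep thus rises from $25/72$ to $30/72$. In the full mechanism this is a gain of $5/344$, but the same lie costs her $35/344$ in the rank lottery.
\end{example}

\section{Truthfulness in expectation}\label{sec:truthful}
We first bound the influence of one agent on the scores seen by the forward sweep. Part~(a) of the next lemma shows that moving to the right does not raise the scores that matter to her. Part~(b) shows that moving to the left helps only until she reaches the leftmost seventh of the agents.

\begin{lemma}[Influence of one report]\label{lem:influence}
Suppose that agent $i$, located at $x$, reports $z$ instead. Let $F,A$ refer to the original profile and $F',A'$ to the new one, and let $q=\min\{t:F(t)\ge1/7\}$.
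\begin{itemize}
\item[(a)] If $z>x$, then $A'(t)\le A(t)$ for every $t\in[x,x+1]$.
\item[(b)] If $z<x$, then $H(A'(t))-H(A(t))\le\frac1n\min\{d(x,z),(x-q)^+\}$ for every $t\ge x$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $t$, and let $S=\{j:s_j\le t\}$ in the original profile. In both parts, $i\in S$.

(a) If $z>t$, then agent $i$ leaves the set, and (P1) applies. Otherwise, all reports of $S$ remain at most $t$. For any $s\le t$, the value $k_c(s)$ is non-increasing in $c$ for $c\ge t-1$. Hence $A'(t)$ is attained at some $c\le t-1\le x$. Since $k_c$ is non-increasing on $[c,\infty)$, we have $k_c(z)\le k_c(x)$, and so $A'(t)\le A(t)$.

(b) For $y\le x$, let $\phi(y)$ be the score of $S$ when $i$ reports $y$. Thus $A(t)=\phi(x)$ and $A'(t)=\phi(z)$. The function $H$ is non-decreasing and $1$-Lipschitz, so (P3) gives the bound $d(x,z)/n$. If $z\ge q$, then $d(x,z)\le x-q$ and we are done.

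Suppose that $z<q$, and let $w=\min\{x,q\}>z$. By (P3), $\phi(w)\le\phi(x)+(x-q)^+/n$. It therefore suffices to show that $H(\phi(z))\le H(\phi(w))$. We do so by proving that $\phi(z)>\phi(w)$ implies $\phi(z)<2/7$, in which case $H(\phi(z))=0$.

Assume that $\phi(z)>\phi(w)$, and consider
\[
T(y,c)=k_c(y)+\sum_{j\in S\setminus\{i\}}k_c(s_j),
\qquad y\in[z,w],\quad c\in\R.
\]
This function is continuous, is positive somewhere, and vanishes when $|c|$ is large. Its maximizers thus form a non-empty compact set; let $(y,c)$ be one with the largest $c$. Since
\[
T(y,c)\ge n\phi(z)>n\phi(w)\ge T(w,c),
\]
we have $k_c(y)>k_c(w)$. Hence $y<w$. Also $c+1<w$, because $k_c$ is non-decreasing on $(-\infty,c+1]$.

Among the agents of $S\setminus\{i\}$, let $N_1$ be the number located in $(-\infty,c+1]$ and $N_2$ the number located in $(c+1,c+2)$. Since $c+1<w\le q$, we have $N_1<n/7$. Now increase both $y$ and $c$ by a sufficiently small $\varepsilon>0$. The term of agent $i$ does not change. Each of the $N_1$ terms decreases by at most $\varepsilon$, each of the $N_2$ terms increases by $\varepsilon$, and the remaining terms were zero. By the choice of $c$, the value of $T$ strictly decreases, and so $N_2<N_1$. Consequently,
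\[
n\phi(z)\le T(y,c)\le 1+N_1+N_2\le 2N_1<\frac{2n}{7}. \qedhere
\]
\end{proof}

The bound in part~(b) matches the loss that the same report causes in the rank lottery.

\begin{theorem}[Truthfulness]\label{thm:truthful}
For every $n\ge2$, \RS{} is truthful in expectation.
\end{theorem}

\begin{proof}
For all $x,y\in\R$, we have $u(x,y)=\int_x^{x+1}\one\{y\le t\}\,dt-\int_{x-1}^{x}\one\{y\le t\}\,dt$. Fix one of the three rules, and let $\Psi(t)$ be the probability that it is run and $Y\le t$. The contribution of this rule to the expected utility of an agent at $x$ is then
\begin{equation}\label{eq:utility}
\int_x^{x+1}\Psi(t)\,dt-\int_{x-1}^{x}\Psi(t)\,dt.
\end{equation}
Suppose that this agent reports $z\neq x$. We use the notation of Lemma~\ref{lem:influence}.

First, a report $z>x$ cannot increase the contribution of the forward sweep. Indeed, $F(t)$ and $A(t)$ do not change for $t<x$, and by Lemma~\ref{lem:influence}(a) neither of them increases for $t\in[x,x+1]$. By reflection, a report $z<x$ cannot increase the contribution of the backward sweep.

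By symmetry, we may now assume that $z<x$, and it remains to consider the forward sweep and the rank lottery. For $t<x$, the agent can only join the set of agents with reports at most $t$, so $F'(t)\ge F(t)$ and $A'(t)\ge A(t)$. Hence, for both rules, the second integral in~\eqref{eq:utility} does not decrease. For $t\ge x$ we have $F'(t)=F(t)$, so the first integral does not change for the rank lottery.

\medskip
\noindent\textbf{Case 1: $F(x)\ge3/4$.}
By~\eqref{eq:cdf-sweep}, the first integral does not change for the forward sweep either. Thus the agent does not gain.

\medskip
\noindent\textbf{Case 2: $F(x)<3/4$.}
Let $\delta=\min\{d(x,z),(x-q)^+\}\le1$. By~\eqref{eq:cdf-sweep} and Lemma~\ref{lem:influence}(b), the first integral for the forward sweep increases by at most $\sigma\delta/n$. On the other hand, every $t\in[x-\delta,x)$ satisfies $t\ge q$ and $t\ge z$, and therefore
\[
\frac17\le F(t)
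\qquad\text{and}\qquad
F'(t)=F(t)+\frac1n\le F(x)<\frac67.
\]
For these $t$, we get $G(F'(t))=G(F(t))+1/n$. By~\eqref{eq:cdf-lottery}, the second integral for the rank lottery increases by at least $\sigma\delta/n$, which cancels the gain.
\end{proof}

\section{Approximation ratio}\label{sec:ratio}
Let $U$ be uniform on $[0,1)$ and independent of the mechanism. The \emph{random grid} $U+\mathbb Z$ divides the line into unit \emph{cells}, and any fixed point almost surely lies in the interior of a cell. Two points $x,y$ are separated by a grid point with probability $\min\{1,|x-y|\}$. So, as observed in~\cite{voudouris2026},
\begin{equation}\label{eq:grid}
u(x,y)=\Pr\nolimits_U[x\text{ and }y\text{ lie in the same cell}].
\end{equation}
We will compare the mechanism with the cell that contains an optimal location. The mechanism loses utility when its output falls outside this cell, but it may then cover other agents. To account for this, fix a profile and define
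\[
\Gamma_L(t)=\frac1n\sum_{i:s_i\le t}\E\bigl[u(s_i,Y)\,\one\{Y\le t\}\bigr],
\qquad
\Gamma_R(t)=\frac1n\sum_{i:s_i\ge t}\E\bigl[u(s_i,Y)\,\one\{Y\ge t\}\bigr].
\]
The key step is the following lemma. By~\eqref{eq:cdf-sweep}, it says that $\Gamma_L(t)$ is at least $19/35$ times the probability that the forward sweep is run and has stopped by $t$.

\begin{lemma}[Charging early stops]\label{lem:charge}
If $F(t)<3/4$, then $\Gamma_L(t)\ge\frac{19}{35}\,\sigma H(A(t))$.
\end{lemma}

\begin{proof}
To keep the numbers simple, we multiply all fractions of agents by $7$; every decimal below is exact. Let $h=7H(A(t))\le1.8$. We may assume that $h>0$, and then $7A(t)\ge h+2$. Fix a point $c$ that attains the maximum in the definition of $A(t)$.

Let $v$ be the largest point of the random grid that is smaller than $c$, and let $t_j=\min\{t,v+j\}$ for $j\in\{0,1,2,3\}$. Define $b_0=7F(t_0)$ and, for $j\in\{1,2,3\}$,
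\begin{align*}
b_j&=7\bigl(F(t_j)-F(t_{j-1})\bigr),\\
g_j&=7\bigl(G(F(t_j))-G(F(t_{j-1}))\bigr),\\
h_j&=7\bigl(H(A(t_j))-H(A(t_{j-1}))\bigr).
\end{align*}
The interval $(t_{j-1},t_j]$ lies within one cell and contains a fraction $b_j/7$ of the agents. By~\eqref{eq:cdf-lottery} and~\eqref{eq:cdf-sweep}, it contains $Y$ with probability at least $\sigma(g_j+h_j)/7$. Hence~\eqref{eq:grid} gives
\begin{equation}\label{eq:Z}
\Gamma_L(t)\ge\frac{\sigma}{49}\,\E_U[Z],
\qquad\text{where}\qquad
Z=\sum_{j=1}^3b_j(g_j+h_j).
\end{equation}
The first two of these cells are the ones containing $c$ and $c+1$, so~\eqref{eq:grid} also gives
\[
\E_U[b_1+b_2]=\frac7n\sum_{i:s_i\le t}k_c(s_i)=7A(t)\ge h+2.
\]
We will show that, for every realization of the grid,
\begin{equation}\label{eq:pointwise}
Z\ge1.1\,h+2.7\,(b_1+b_2-2).
\end{equation}
Taking expectations then yields $\E_U[Z]\ge3.8\,h$, and the lemma follows from~\eqref{eq:Z}, as $3.8/7=19/35$.

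Since $F(t)<3/4$, we have $b_0+b_1+b_2+b_3<5.25$. In this range, $G$ has slope $0$ below $1/7$ and slope $1$ above it, so
\begin{equation}\label{eq:g}
0\le g_j\le b_j
\qquad\text{and}\qquad
\sum_{j=1}^3(b_j-g_j)\le(1-b_0)^+.
\end{equation}
Since $k_c$ vanishes beyond $c+2\le v+3$, we have $A(t_3)=A(t)$. Together with (P1), which in particular implies $A(t_0)\le F(t_0)$, this gives
\begin{equation}\label{eq:h}
0\le h_j\le b_j
\qquad\text{and}\qquad
\sum_{j=1}^3h_j\ge h-(b_0-2)^+.
\end{equation}
Set $(\gamma_1,\gamma_2,\gamma_3)=(2.7,\,2.7,\,0)$. By~\eqref{eq:h}, the quantity $Z-1.1h-2.7(b_1+b_2)$ is at least
\[
D=\sum_{j=1}^3\Bigl(b_j^2+(b_j-1.1)h_j-\gamma_jb_j\Bigr)-\sum_{j=1}^3b_j(b_j-g_j)-1.1\,(b_0-2)^+.
\]
So~\eqref{eq:pointwise} holds whenever $D\ge-5.4$. Each term of the first sum is linear in $h_j\in[0,b_j]$. Hence, for every $\gamma$,
\begin{equation}\label{eq:K}
b_j^2+(b_j-1.1)h_j-\gamma b_j\ \ge\ \min\bigl\{b_j^2-\gamma b_j,\ 2b_j^2-(\gamma+1.1)b_j\bigr\}\ \ge\ -K(\gamma),
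\end{equation}
where $K(\gamma)=\max\{\gamma^2/4,(\gamma+1.1)^2/8\}$. The values that we need are
\[
K(0)=0.15125,\qquad K(1)=0.55125,\qquad K(2.7)=1.8225,\qquad K(3.7)=3.4225.
\]
In particular, $K(\gamma_1)+K(\gamma_2)+K(\gamma_3)=3.79625$. There are three cases.

\medskip
\noindent\textbf{Case 1: $b_0<1$.}
The last term of $D$ is zero. By~\eqref{eq:g}, the second sum is at most $\max\{b_1,b_2,b_3\}$, and subtracting this maximum amounts to increasing one of the $\gamma_j$ by $1$. The corresponding value of $K$ increases by at most $1.6$. Thus~\eqref{eq:K} gives $D\ge-3.79625-1.6>-5.4$.

\medskip
\noindent\textbf{Case 2: $1\le b_0\le3.25$.}
By~\eqref{eq:g}, the second sum is zero. Thus $D\ge-3.79625-1.1\cdot1.25>-5.4$.

\medskip
\noindent\textbf{Case 3: $b_0>3.25$.}
Here we verify~\eqref{eq:pointwise} directly. We have $g_j=b_j$ for all $j$, and $b=b_1+b_2<2$. Since $1.1h\le1.98$,
\[
Z\ge b_1^2+b_2^2\ge\frac{b^2}{2}\ge2+2(b-2)\ge1.1\,h+2.7\,(b-2). \qedhere
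\]
\end{proof}

We can now bound the loss of the mechanism relative to an arbitrary unit interval.

\begin{lemma}[Cell inequality]\label{lem:cell}
Let $W=(t,t+1)$, and let $m$ be the fraction of agents whose location lies in $W$. Then
\[
m\cdot\Pr[Y\notin W]-\Gamma_L(t)-\Gamma_R(t+1)\le\frac{1-m}{3}.
\]
\end{lemma}

\begin{proof}
If $m\le1/4$, the left-hand side is at most $m\le(1-m)/3$. So assume that $m>1/4$. Let $\alpha$ and $\beta$ be the fractions of agents in $(-\infty,t]$ and $[t+1,\infty)$, respectively; then $\alpha+\beta=1-m<3/4$. Define
\[
R_L=\frac{m\Pr[Y\le t]-\Gamma_L(t)}{\sigma}
\qquad\text{and}\qquad
R_R=\frac{m\Pr[Y\ge t+1]-\Gamma_R(t+1)}{\sigma}.
\]
Since $1/(3\sigma)=43/105$, we have to show that
\begin{equation}\label{eq:goal}
R_L+R_R\le\frac{43}{105}(1-m).
\end{equation}

By (P1) and (P2), the set $\{i:s_i>t\}$ has score at least $m$. It also has size $(1-\alpha)n$. The backward sweep can therefore reach $(-\infty,t]$ only if $\xi>m$ and $\alpha>1/4$. Together with~\eqref{eq:cdf-lottery} and~\eqref{eq:cdf-sweep}, this gives
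\[
\Pr[Y\le t]\le\sigma\Bigl(G(\alpha)+H(A(t))+\left(\tfrac{19}{35}-m\right)^+\one\{\alpha>\tfrac14\}\Bigr).
\]
Applying Lemma~\ref{lem:charge}, we obtain
\begin{equation}\label{eq:side}
R_L\le m\left(\alpha-\tfrac17\right)^++\left(m-\tfrac{19}{35}\right)H(A(t))+m\left(\tfrac{19}{35}-m\right)^+\one\{\alpha>\tfrac14\}.
\end{equation}
By reflection, the same bound holds for $R_R$, with $\beta$ in place of $\alpha$ and the score of $\{i:s_i\ge t+1\}$ in place of $A(t)$. If $m\le19/35$, the middle term of~\eqref{eq:side} is non-positive and can be dropped.

\medskip
\noindent\textbf{Case 1: $m\le19/35$, and both $\alpha$ and $\beta$ exceed $1/4$.}
Adding the two bounds gives
\[
R_L+R_R\le m\left(1-m-\tfrac27\right)+2m\left(\tfrac{19}{35}-m\right)=m\left(\tfrac95-3m\right).
\]
So~\eqref{eq:goal} follows from $315m^2-232m+43\ge0$, which holds because the discriminant is $-356$.

\medskip
\noindent\textbf{Case 2: $m\le19/35$, and at most one of $\alpha$ and $\beta$ exceeds $1/4$.}
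Since $(\alpha-\frac17)^++(\beta-\frac17)^+\le(\alpha+\beta-\frac17)^+=\frac67-m$, we have
\[
R_L+R_R\le m\left(\tfrac67-m\right)+m\left(\tfrac{19}{35}-m\right)=m\left(\tfrac75-2m\right).
\]
So~\eqref{eq:goal} follows from $210m^2-190m+43\ge0$, which holds because the discriminant is $-20$.

\medskip
\noindent\textbf{Case 3: $m>19/35$.}
By symmetry, it suffices to show that $R_L\le\frac{43}{105}\alpha$. The last term of~\eqref{eq:side} is zero. Moreover, $m\le1-\alpha$, and $H(A(t))\le(\alpha-\frac27)^+$ by (P1).
\begin{itemize}
\item If $\alpha\le2/7$, then $R_L\le(1-\alpha)(\alpha-\frac17)^+\le\frac25\alpha\le\frac{43}{105}\alpha$. The second inequality holds because the polynomial $\alpha^2-\frac{26}{35}\alpha+\frac17$ has discriminant $-\frac{24}{1225}$.
\item If $\alpha=2/7+e$ with $e>0$, then
\[
R_L\le m\left(\tfrac17+2e\right)-\tfrac{19}{35}e\le\left(\tfrac57-e\right)\left(\tfrac17+2e\right)-\tfrac{19}{35}e=\tfrac5{49}+\tfrac{26}{35}e-2e^2.
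\]
Hence $\frac{43}{105}\alpha-R_L\ge2e^2-\frac13e+\frac{11}{735}$, which is positive because $\frac19<\frac{88}{735}$.
\end{itemize}
This proves~\eqref{eq:goal} in all cases.
\end{proof}

Averaging Lemma~\ref{lem:cell} over the random grid gives our main result.

\begin{theorem}[A $4/3$-approximation]\label{thm:main}
For every $n\ge2$, \RS{} is truthful in expectation and has approximation ratio at most $4/3$.
\end{theorem}

\begin{proof}
Truthfulness is Theorem~\ref{thm:truthful}. Fix a profile $\bfs$ with optimal location $o$. Let $W=(t,t+1)$ be the cell of the random grid that contains $o$, and let $m$ be the fraction of agents in $W$. By~\eqref{eq:grid}, $\E_U[1-m]=\OPT(\bfs)/n$.

We first show that, for all $x,y\in\R$,
\begin{equation}\label{eq:split}
u(x,y)\ge\Pr\nolimits_U[x,y\in W]+u(x,y)\cdot\Pr\nolimits_U[x,y\le t\ \text{ or }\ x,y\ge t+1].
\end{equation}
If $x$ and $y$ lie strictly on opposite sides of $o$, the second probability is zero, and~\eqref{eq:split} follows from~\eqref{eq:grid}. Otherwise, we may assume by symmetry that $x\le y\le o$. The two probabilities are then $u(x,o)$ and $1-u(y,o)$, so~\eqref{eq:split} becomes $u(x,y)\,u(y,o)\ge u(x,o)$. This holds because $(1-a)^+(1-b)^+\ge(1-a-b)^+$ for all $a,b\ge0$.

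Now average~\eqref{eq:split} over $x\in\{s_1,\ldots,s_n\}$, counted with multiplicity, and over $y=Y$. Using Lemma~\ref{lem:cell} for each realization of the grid, we get
\begin{align*}
1-\frac{\E[\SC(Y;\bfs)]}{n}
&\ge\E_U\bigl[m\Pr[Y\in W]+\Gamma_L(t)+\Gamma_R(t+1)\bigr]\\
&\ge\E_U\left[m-\frac{1-m}{3}\right]
=1-\frac43\cdot\frac{\OPT(\bfs)}{n}.
\end{align*}
Hence $\E[\SC(Y;\bfs)]\le\frac43\OPT(\bfs)$.
\end{proof}

\begin{example}[The analysis is almost tight]
Let $n=20\ell$. Place $9\ell$ agents at $0$ and the other $11\ell$ agents at $3,6,9,\ldots$, so that the optimal cost is $11\ell$. The backward sweep always outputs $0$. The other two rules miss $0$ with total probability
\[
\sigma\left(\tfrac67-\tfrac9{20}\right)+\sigma\left(\tfrac{19}{35}-\tfrac9{20}\right)=\tfrac{35}{86},
\]
in which case the social cost is $20\ell-1$. As $\ell$ grows, the ratio tends to $1+\frac{35}{86}\cdot\frac9{11}>1.3329$.
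\end{example}

\section{A lower bound for truthfulness in expectation}\label{sec:lower}
The lower bound of $9/8$ in~\cite{voudouris2026} applies strategyproofness to each deterministic mechanism in a lottery, so its proof does not cover truthfulness in expectation. We now give a bound that does. Like the deterministic lower bound of~\cite{deligkas2024}, it starts from two distant clusters of equal size. We pull the two halves of one cluster apart in small steps and show that, on average over translations, their utility cannot fall quickly.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $M$ be truthful in expectation, and let $n$ be a multiple of four. Then $\rho(M)\ge10/9$. If $M$ always outputs a reported location, then $\rho(M)\ge9/8$. For arbitrary $n\ge4$, both bounds hold up to an additive $O(1/n)$.
\end{theorem}

\begin{proof}
We begin with a geometric observation.

\begin{claim}\label{clm:spread}
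Let $\varepsilon>0$ and $0\le\ell\le1-\varepsilon$, and let $y=x+\ell$. For every $v\in\R$,
\[
u(x-\varepsilon,v)+u(y+\varepsilon,v)\ge\frac{2-\ell-2\varepsilon}{2-\ell}\bigl(u(x,v)+u(y,v)\bigr).
\]
\end{claim}

\begin{proof}
If $v\in[x-\varepsilon,y+\varepsilon]$, the left-hand side is at least $2-\ell-2\varepsilon$, while $u(x,v)+u(y,v)\le2-\ell$ by the triangle inequality for $d$. If $y+\varepsilon<v\le y+1$, then $u(y+\varepsilon,v)=u(y,v)+\varepsilon$ and $u(x-\varepsilon,v)\ge u(x,v)-\varepsilon$, so the sum does not decrease. If $v>y+1$, the right-hand side is zero. The case $v<x-\varepsilon$ is symmetric.
\end{proof}

Let $n=4g$ and $\rho=\rho(M)$, which we may assume to be finite. Fix integers $N,L\ge2$, let $\varepsilon=1/N$, and define
\[
X=\{\varepsilon,2\varepsilon,\ldots,L\varepsilon\}
\qquad\text{and}\qquad
X'=\{x+L\varepsilon+10:x\in X\}.
\]
For $x\in X$ and $p\in X'$, consider the profile in which the first $2g$ agents are at $x$ and the others are at $p$. Its optimal cost is $2g$, so the output $Y$ of $M$ satisfies
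\begin{equation}\label{eq:tie}
\E[u(x,Y)]+\E[u(p,Y)]\ge2-\rho.
\end{equation}
One of the two terms has average at least $(2-\rho)/2$ over $X\times X'$. After reflecting the line and renaming the agents if necessary, we may assume that it is the first. We can then fix a point $p\in X'$ for which the average of $\E[u(x,Y)]$ over $x\in X$ is at least $(2-\rho)/2$.

Split the first $2g$ agents into two groups of size $g$. Let $Y_{x,y}$ be the output when these groups report $x$ and $y$, and the remaining agents report $p$. For $j\in\{0,\ldots,N\}$, define
\[
w_j=\frac1L\sum_{x\in X}\E\bigl[u(x,Y_{x,x+j\varepsilon})+u(x+j\varepsilon,Y_{x,x+j\varepsilon})\bigr].
\]
By the choice of $p$, we have $w_0\ge2-\rho$.

Agents with the same true location cannot gain by misreporting together. This standard fact (see, e.g.,~\cite{lu2010}) follows by changing their reports one at a time. Hence
\begin{align*}
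\E[u(x-\varepsilon,Y_{x-\varepsilon,y})]&\ge\E[u(x-\varepsilon,Y_{x,y})],\\
\E[u(y+\varepsilon,Y_{x,y+\varepsilon})]&\ge\E[u(y+\varepsilon,Y_{x,y})].
\end{align*}
For $j<N$, set $y=x+j\varepsilon$, add the two inequalities, and average over $x\in X$. The left-hand side is at most $w_{j+1}+1/L$, because shifting $X$ by $\varepsilon$ replaces only one of its points. Applying Claim~\ref{clm:spread} to the right-hand side gives
\[
w_{j+1}\ge\frac{2N-j-2}{2N-j}\,w_j-\frac1L.
\]
These factors lie in $[0,1]$ and their product telescopes, so
\begin{equation}\label{eq:wN}
w_N\ge\frac{N-1}{4N-2}\,w_0-\frac NL.
\end{equation}

Now consider a profile with the two groups at $x\in X$ and $x+1$. Every location $v$ satisfies $u(x,v)+u(x+1,v)+u(p,v)\le1$. Its social cost is therefore
\[
4g-g\bigl(u(x,v)+u(x+1,v)\bigr)-2g\,u(p,v)\ \ge\ 2g+g\bigl(u(x,v)+u(x+1,v)\bigr),
\]
while location $p$ has cost $2g$. Averaging over $x$ gives $\rho\ge1+w_N/2$. We substitute~\eqref{eq:wN} and $w_0\ge2-\rho$, and let first $L$ and then $N$ tend to infinity. This yields
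\[
\rho\ge1+\frac{2-\rho}{8},
\]
that is, $\rho\ge10/9$. If $M$ always outputs a reported location, the left-hand side of~\eqref{eq:tie} equals $1$. We can then ensure that $w_0\ge1$, and the same argument gives $\rho\ge9/8$.

Finally, let $n=4g+r$ with $r\in\{1,2,3\}$, and keep the $r$ additional agents at a fixed location. In the profiles where we used the approximation ratio, the optimal cost is now at most $2g+r$. The expected total cost of the original $4g$ agents is thus at most $2g\rho$, where $\rho=\rho(M)\cdot(1+\frac{r}{2g})$. The argument applies unchanged to this value of $\rho$, which proves the last statement.
\end{proof}

\section{Open questions}\label{sec:open}
As $n$ grows, the optimal approximation ratio under truthfulness in expectation lies between $10/9$ and $4/3$, and the main open problem is to determine it. Our score does not distinguish a cluster at one point from a cluster spread over a unit interval. Both the truthfulness proof and the approximation analysis use this property, but it discards information that a better mechanism might exploit. Small populations are also unresolved: for $n=4$, the optimal ratio under truthfulness in expectation lies between $10/9$ and the value $5/4$ given by~\eqref{eq:rank}.

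\end{document}
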